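# A constant-factor approximation algorithm for the k-level facility location problem with uniform hard capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric $k$-level facility location problem with hard capacities and splittable demands, for which Du, Wang and Xu gave a performance factor linear in $k$. When all facilities have the same capacity, we obtain a deterministic combinatorial 20-approximation algorithm. The number of levels is part of the input, opening costs are arbitrary, and no capacity is violated. For equal capacities the factor remains constant even if every level has its own transportation rate. We also show that a constant factor for nearly equal capacities would imply one for arbitrary capacities and unit demands.

**Keywords** Multilevel facility location · Hard capacities · Approximation algorithm · Network flow · Local search

## 1 Introduction

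An instance of the *$k$-level capacitated facility location problem* ($k$-CFLP) has a set $D$ of clients and disjoint sets $F_1,\dots,F_k$ of facilities. Put $F=F_1\cup\dots\cup F_k$ and $V=D\cup F$. A metric $c$ on $V$ is given, in which distinct nodes may be at distance zero. Client $j$ has a positive integer demand $d_j$. Facility $i$ has an opening cost $f_i\ge0$ and a positive integer capacity $u_i$. Capacities are *hard*, meaning that a facility can be opened only once.

A *path* is a sequence $p=(i_1,\dots,i_k)$ with $i_t\in F_t$. Sending one unit from a node $v$ along $p$ costs

$$c_{vp}=\lambda_1c(v,i_1)+\ell(p),\qquad \ell(p)=\sum_{t=2}^k\lambda_t\,c(i_{t-1},i_t),$$

where $\lambda_1,\dots,\lambda_k>0$ are *rates*. In the standard model, that of Du et al. (2010), all rates are 1. The problem is

$$
\begin{aligned}
\min\quad&\sum_{j,p}c_{jp}x_{jp}+\sum_{i\in F}f_iy_i\\
\text{s.t.}\quad&\sum_p x_{jp}=d_j,&&j\in D,\\
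&\sum_j\sum_{p\ni i}x_{jp}\le u_iy_i,&&i\in F,\\
&x_{jp}\ge0,\quad y_i\in\{0,1\}.
\end{aligned}
$$

We assume that the instance is feasible and treat $k$ as part of the input. For fixed $y$ this is a minimum cost flow problem, so unit demands never need to be split.

Earlier work falls into three groups.

- *One level with hard capacities.* Korupolu et al. (2000) gave a constant factor for uniform capacities, and Pál et al. (2001) gave the factor $9+\varepsilon$ for arbitrary ones. These were improved to $3+\varepsilon$ by Aggarwal et al. (2013) and to $5+\varepsilon$ by Bansal et al. (2012), respectively. Dabas (2026) allows outliers as well. The natural linear relaxation has an unbounded gap even for uniform capacities, and An et al. (2017) found a relaxation with a constant gap.
- *Many levels without hard capacities.* The uncapacitated problem has a 3-approximation for every $k$ (Aardal et al. 1999) and a combinatorial 3.27-approximation (Ageev et al. 2005). Krishnaswamy and Sviridenko (2012) proved a hardness factor of 1.61. Constant factors are also known for soft capacities, where a facility may be opened many times (Bumb and Kern 2001; Ageev 2002).
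- *Many levels with hard capacities.* Du et al. (2010) obtained the factor $k+2+\sqrt{k^2+2k+5}+\varepsilon$, which exceeds $2k+3$. They solve the levels separately and join the solutions, so each level may pay the whole connection cost again. We know of no better published guarantee for large $k$, even for uniform capacities.

Thus uniform hard capacities alone allow a constant factor, and so does an unbounded number of levels alone. Our main result is that the two together still do.

1. If all capacities are equal, the standard model has a **20-approximation for every $k$** (Theorem 3.1). For such instances this improves on Du et al. as soon as $k\ge9$.
2. If all capacities are equal and the rates are arbitrary, there is a 120-approximation (Corollary 3.5).
3. In the standard model with arbitrary capacities, there is a $60q$-approximation if the levels form $q$ consecutive blocks, each of which is a single level or has one common capacity (Corollary 3.6).

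For arbitrary capacities we do not improve the order $O(k)$. Proposition 4.1 shows that a constant factor for nearly equal capacities would already give one for arbitrary capacities and unit demands.

The algorithm first solves a flow problem with linearized opening costs. A minimum cut locates the bottlenecks of this flow, and we open disjoint paths, called lanes, through them. Away from the lanes, four fifths of each capacity then suffice. The lanes act as facilities of a one-level problem in which all other capacities are ignored. Its solution gathers the remaining demand at certain facilities. From there, whole multiples of one fifth of a capacity travel by an integral flow, and the remainders fit into the unused fifth.

The lanes may block an optimal solution in different places on different levels. The main point of the analysis is that their length pays for all such conflicts, with no factor depending on $k$ (Lemma 3.2).

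## 2 The algorithm

Until the end of the proof of Theorem 3.1, all capacities equal $u$ and $\lambda_1$ is the smallest rate. After rescaling demands, distances and rates, we may assume that

- every capacity is 1 and every demand is a multiple of $1/u$;
- $\lambda_1=1$ and $\lambda_t\ge1$ for all $t$.

In particular, the cost of any stretch of a path is at least the distance between its ends.

A *routing* $z$ of a supply vector $z_0\in\mathbb R_+^V$ consists of weights $z_{vp}\ge0$ with $\sum_pz_{vp}=z_0(v)$. The *load* $z(i)$ is the total weight passing through facility $i$, and $z_t$ is the vector of loads on $F_t$. We write

$$C(z)=\sum_{v,p}c_{vp}z_{vp},\qquad f(z)=\sum_if_iz(i),\qquad f(p)=\sum_{i\in p}f_i .$$

For a solution SOL, $F^{\rm SOL}$ and $C^{\rm SOL}$ are its opening and connection costs.

The algorithm uses two subroutines. The first finds the lanes. The idea of separating tight facilities from slack ones by a maximum flow inside a fractional solution comes from the one-level algorithm of An et al. (2017).

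**Lemma 2.1** *Let $x$ be a routing of $d$ with all loads at most 1. In polynomial time one can find routings $z,r$ and a set $\mathcal A$ of pairwise disjoint paths, called lanes, with one marked facility on each lane, such that:*

(a) *$z_0+r_0=d$, $\;C(z)+C(r)=C(x)$, and $z(i)\le\min\{x(i),4/5\}$ for all $i$;*

(b) *every path used by $r$ contains a marked facility, and $r(i)\le1/5$ for every marked $i$;*

(c) *$\sum_{p\in\mathcal A}\big(f(p)+9\ell(p)\big)\le\frac54\big(f(x)+9C(x)\big)$.*

*Proof* View $x$ as a flow in the layered network in which each facility is an arc. Assign capacities as follows:

- the arc from the source to client $j$ has capacity $d_j$;
- each connection arc has capacity equal to its flow in $x$;
- each facility arc has capacity $4/5$;
- the arcs from level $k$ to the sink have infinite capacity.

Let $z$ be a maximum flow. Then $r=x-z$ is a nonnegative flow, and path decompositions of $z$ and $r$ satisfy (a).

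Take a minimum cut and mark the set $N$ of facilities whose arcs belong to it. The flow $z$ saturates the cut, so $r$ vanishes on all other cut arcs, and $r(i)=x(i)-4/5\le1/5$ for $i\in N$. This gives (b).

No flow of $z$ crosses the cut backwards, so each path of $z$ crosses it exactly once. Keep the paths that cross at a marked facility, delete their parts before level 1, and multiply their weights by $5/4$. The result is a flow of value $|N|$ from $F_1$ to $F_k$ with loads at most 1. Its cost with respect to $f+9\ell$ is at most the right side of (c).

In the support of this flow, compute an integral minimum cost flow of value $|N|$ with loads at most 1. It consists of $|N|$ disjoint paths satisfying (c). Every path in the support starts on the source side, ends on the sink side, never crosses the cut backwards, and can cross it forwards only at a marked facility. Hence each of the $|N|$ paths contains exactly one marked facility, and together they contain all of $N$. □

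The second subroutine solves a special one-level problem. Its proof adapts the standard local search analyses of Korupolu et al. (2000) and Arya et al. (2004), with cost scaling as in Charikar and Guha (2005).

**Lemma 2.2** *Consider a feasible metric one-level instance in which each facility is either free (zero opening cost and a finite capacity) or uncapacitated. For fixed $\varepsilon\in(0,1]$, one can find in polynomial time a solution* LS *such that every feasible solution* REF *satisfies*

$$F^{\rm LS}+2C^{\rm LS}\le(1+\varepsilon)\Big(13F^{\rm REF}+\tfrac73C^{\rm REF}\Big).$$

*Proof* Let $n$ be the number of uncapacitated facilities. If $n=0$, solve the transportation problem. Otherwise keep all free facilities open. For a set $Y$ of uncapacitated facilities, let $\Phi(Y)$ be $6\sum_{i\in Y}f_i$ plus the optimal assignment cost, which is infinite if no assignment exists.

Start with everything open. Add, drop or swap one facility as long as this lowers $\Phi$ by more than $\tau=\varepsilon\Phi(Y)/(28n)$. This takes polynomial time. Let $Y$ be the final set, LS its solution, and $Y'$ the set of uncapacitated facilities open in REF.

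Direct the assignment of LS from facilities to clients, and that of REF from clients to facilities. Decompose the resulting flow into weighted cycles and *chains*, cutting at every uncapacitated facility. A chain starts in $Y$ or at a free facility with larger load in LS. It ends in $Y'$ or at a free facility with larger load in REF.

For a chain or cycle $\pi$, let ${\rm ls}(\pi)$ and ${\rm ref}(\pi)$ be the weighted costs of its arcs of the two kinds. Extend this notation to sets by summation. *Shifting* $\pi$ reassigns its demand along the REF arcs and changes the cost by ${\rm ref}(\pi)-{\rm ls}(\pi)$. Any set of chains and cycles can be shifted without overloading a free facility.

For $o\in Y'$ and any set $\Pi$ of chains ending at $o$, local optimality gives

$$6f_o+{\rm ref}(\Pi)-{\rm ls}(\Pi)\ge-\tau. \tag{1}$$

Shifting cycles, or chains that end at free facilities, cannot lower the cost, because the assignment of LS is optimal. Summing over all chains and cycles, we get

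$$C^{\rm LS}\le C^{\rm REF}+6F^{\rm REF}+n\tau. \tag{2}$$

To bound $F^{\rm LS}$ we may assume $Y\neq\emptyset$. For $o\in Y'$, let $\nu(o)$ be a nearest member of $Y$, with $\nu(o)=o$ if $o\in Y$. For $i\in Y$, put $O_i=\nu^{-1}(i)$ and let $\Pi_i$ be the set of chains starting at $i$. We claim that

$$6f_i\le6\sum_{o\in O_i}f_o+2\,{\rm ref}(\Pi_i)+(1+|O_i|)\tau. \tag{3}$$

This is clear if $i\in Y'$. Otherwise, close $i$ and, if $O_i\ne\emptyset$, open the member $o^*$ of $O_i$ nearest to $i$. Treat each $\pi\in\Pi_i$ according to its end $o$. Note that its weight times $c(i,o)$ is at most ${\rm ls}(\pi)+{\rm ref}(\pi)$.

- If $o$ is free or $o=o^*$, shift $\pi$. The cost rises by at most ${\rm ref}(\pi)$.
- If $o\in Y'\setminus O_i$, shift $\pi$, but send its last client to $\nu(o)$ instead of $o$. Since $c(o,\nu(o))\le c(o,i)$, the cost rises by at most $2\,{\rm ref}(\pi)$.
- If $o\in O_i\setminus\{o^*\}$, move only the demand of the first client of $\pi$, from $i$ to $o^*$. Since $c(i,o^*)\le c(i,o)$, the cost rises by at most ${\rm ls}(\pi)+{\rm ref}(\pi)$.

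This move lowers $\Phi$ by at most $\tau$. To the resulting inequality add (1) for each $o\in O_i\setminus\{o^*\}$, applied to the chains from $i$ to $o$. This proves (3).

Summing (3) gives $6F^{\rm LS}\le6F^{\rm REF}+2C^{\rm REF}+2n\tau$. Together with (2), this yields

$$F^{\rm LS}+2C^{\rm LS}\le13F^{\rm REF}+\tfrac73C^{\rm REF}+\tfrac73n\tau .$$

The last term is at most $\frac\varepsilon2(F^{\rm LS}+2C^{\rm LS})$, and the lemma follows. □

We need one more definition. Let $X\subseteq F$ meet every level. For $i\in X$, let ${\rm dist}_X(i)$ be the least cost of continuing from $i$ to level $k$ through facilities of $X$. Let each $i\in X\setminus F_k$ point to the next facility on such a cheapest route. The pointers partition $X$ into trees rooted on level $k$, which we call the *forest of $X$*.

**Algorithm 2.3**

**Input.** An instance with unit capacities and $1=\lambda_1\le\lambda_t$ for all $t$. Put $\varepsilon=1/100$.

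**Output.** A solution ALG.

**Step 1.** *Linearizing the opening costs.* By minimum cost flow, find a routing $x$ of $d$ with loads at most 1 that minimizes $25f(x)+49C(x)$.

**Step 2.** *Choosing lanes.* Apply Lemma 2.1 to $x$. Let $F'$ be the set of facilities on no lane, and let $A_t$ be the indicator vector of the lane facilities on level $t$.

**Step 3.** *Solving a one-level instance.* For each $i\in F_1\cap F'$ and each number $m=(1+\varepsilon)^s/u\le\sum_jd_j$ with $s=0,1,\dots$, find a path $p$ in $F'$ that starts at $i$ and minimizes $13f(p)+\frac73m\ell(p)$, if there is one. Call these paths *candidates*. Define a one-level instance $S$ with the original clients and the following facilities:

- each lane is a free facility of capacity 1, located at its first facility;
- each candidate $p$ is an uncapacitated facility of cost $f(p)$, attached to its first facility by a pendant edge of length $\ell(p)$.

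Apply Lemma 2.2 to $S$ and obtain LS. Let $\alpha\le A_1$ be the vector of demands that LS assigns to the lanes.

**Step 4.** *Gathering demand.* Let $X$ be the set of facilities on the candidates opened by LS. Send the demand assigned to each candidate to its first facility, and from there along the forest of $X$. Let $h$ be the vector of amounts arriving at the roots, with $h=0$ if $X=\emptyset$.

**Step 5.** *Rerouting.* Split the supply $h$ into two parts. One part is shipped directly to the first facilities of the lanes, within their spare capacities $A_1-\alpha$. The other part, $\rho_0$, is sent by a routing $\rho$ inside $F'$ with loads at most $4/5$. By minimum cost flow, choose these to minimize

$$R=(\text{cost of the direct shipments})+C(\rho)+5f(\rho).$$

**Step 6.** *Rounding.* Round each entry of $\rho_0$ down to a multiple of $1/5$. Find a routing $\bar\rho$ of the rounded supply inside $F'$, with loads at most $4/5$, that minimizes $C(\bar\rho)+5f(\bar\rho)$. By flow integrality, take all its weights to be multiples of $1/5$.

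**Step 7.** *Constructing the solution.* Open the lanes, the set $X$ and the facilities used by $\bar\rho$. Route the demand optimally through them, subject to the capacities.

## 3 Analysis

**Theorem 3.1** *Suppose that all capacities are equal and that $\lambda_1$ is the smallest rate, as it is in the standard model. For every $k$, Algorithm 2.3 returns a feasible solution with*

$$F^{\rm ALG}+C^{\rm ALG}\le20\,\big(F^{\rm OPT}+C^{\rm OPT}\big),$$

*where* OPT *is an optimal solution. The running time is polynomial in the input size, with $k$ part of the input.*

The proof subtracts lanes from routings, which creates negative loads. We first show how to remove them.

For $g\in\mathbb R^V$ with coordinate sum zero, let $\|g\|$ be the least cost of transporting its positive part to its negative part. Since $c$ is a metric, this is also the least cost of any flow with net supplies $g$. Hence $\|\cdot\|$ is a seminorm. For nonnegative $a,b$ with equal sums, $\|a-b\|$ is the least cost of transporting $a$ to $b$.

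A *profile* is a sequence $\sigma=(\sigma_0,\dots,\sigma_k)$ of vectors in $\mathbb R^V$ with equal coordinate sums, where $\sigma_t$ is supported on $F_t$ for $t\ge1$. Entries may be negative. We put $\sigma(i)=\sigma_t(i)$ for $i\in F_t$, and

$$L(\sigma)=\sum_{t=1}^k\lambda_t\|\sigma_t-\sigma_{t-1}\| .$$

The profile $(z_0,\dots,z_k)$ of a routing $z$ has $L\le C(z)$.

**Lemma 3.2** *Let $\sigma$ be a profile, and let $a,b\in\mathbb R_+^V$ satisfy $a-b\le\sigma_0$. Then the supply $a$ can be split into two parts such that:*

- *the first is shipped directly to nodes of $V$, each node $v$ receiving at most $b(v)$;*
- *the second is sent by a routing $\rho$ with $\rho(i)\le\max\{\sigma(i),0\}$ for all $i\in F$;*
- *the cost of the direct shipments plus $C(\rho)$ is at most $L(\sigma)$.*

*If all entries of $a,b,\sigma$ are integer multiples of one number, then so are the weights of $\rho$.*

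*Proof* Take $k+1$ copies of $V$, called zones $1,\dots,k+1$. For each $i\in F_t$, join its copies in zones $t$ and $t+1$ by an arc of cost zero carrying $|\sigma(i)|$ units. Direct this arc upwards if $\sigma(i)>0$ and downwards if $\sigma(i)<0$. A move from $v$ to $v'$ inside zone $t\le k$ costs $\lambda_tc(v,v')$ per unit. In that zone, put an optimal transportation plan for $\sigma_{t-1}-\sigma_t$.

This defines a flow of cost $L(\sigma)$ that is conserved in zones $2,\dots,k$. In zone 1 we regard it as having supplies $\sigma_0+b\ge a$ and demands $b$. In zone $k+1$, the positive entries of $\sigma_k$ are demands and the negative ones are supplies. Decompose the flow into cycles and walks from supplies to demands, allowing walks without arcs. Keep walks that carry exactly the supply $a$ out of zone 1, and discard the rest.

Replace each walk that ends in zone 1 by a direct shipment. All rates are at least 1, so this does not raise its cost.

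Every other walk ends when it first enters zone $k+1$, since that zone has no internal arcs. We straighten it by the following claim.

*A walk that goes from zone $s$ to zone $s'\ge s$ and stays within zones $s,\dots,s'$ can be replaced by one with the same ends and no greater cost that makes one move in each zone, uses no downward arc, and uses only upward arcs of the original walk.*

We use induction on $s'-s$. Choose $t\in\{s,\dots,s'\}$ with the smallest rate. Replace the part between the first and last visits to zone $t$ by one move inside zone $t$. By the triangle inequality and the choice of $t$, the cost does not rise. If $t>s$, the earlier part is a walk from zone $s$ to zone $t-1$ within zones $s,\dots,t-1$, followed by an upward arc. If $t<s'$, the later part is an upward arc followed by a walk from zone $t+1$ to zone $s'$ within zones $t+1,\dots,s'$. The induction hypothesis applies to both, which proves the claim.

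Apply the claim with $s=1$ and $s'=k$ to each remaining walk without its last arc, and then restore that arc. The new walk uses one upward arc on each level, so it defines a path. The total weight through a facility is at most the flow on its upward arc. These paths form $\rho$.

The last statement follows from the integrality of transportation plans and flow decompositions. □

From now on, write $\Lambda=\sum_{p\in\mathcal A}\ell(p)$ and $f(\mathcal A)=\sum_{p\in\mathcal A}f(p)$. Transporting along the lanes shows that

$$\sum_{t=2}^k\lambda_t\|A_t-A_{t-1}\|\le\Lambda. \tag{4}$$

Let $x^*$ be the routing of OPT, chosen with weights that are multiples of $1/u$.

**Lemma 3.3** *The instance $S$ is feasible, and*

$$F^{\rm LS}+2C^{\rm LS}\le(1+\varepsilon)^2\big(13F^{\rm OPT}+7C^{\rm OPT}+7\Lambda\big).$$

*Proof* Put $\sigma_0=d-A_1$ and $\sigma_t=x^*_t-A_t$ for $t\ge1$. By (4), $L(\sigma)\le C^{\rm OPT}+\Lambda$. Apply Lemma 3.2 with $a=d$ and $b=A_1$. Part of the demand goes to the free facilities of $S$, within their capacities, at some cost $K$. The rest is sent by a routing $\rho^*$ whose weights are multiples of $1/u$, and

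$$K+C(\rho^*)\le C^{\rm OPT}+\Lambda .$$

Since $x^*(i)\le1$, the set $X^*$ of facilities used by $\rho^*$ lies in $F'$. All of its members are open in OPT.

If $\rho^*\neq0$, we apply to it the path reduction of Ageev (2002) and Ageev et al. (2005). For each client $j$ with $\rho^*_0(j)>0$, choose $i(j)\in X^*\cap F_1$ to minimize

$$L_j=c(j,i(j))+{\rm dist}_{X^*}(i(j)).$$

Then $\sum_j\rho_0^*(j)L_j\le C(\rho^*)$. Group these clients by the tree of the forest of $X^*$ that contains $i(j)$. In each group, let $p$ be the shortest of the tree paths starting at the facilities $i(j)$. A client of the group can reach the start of $p$ by way of the root, so

$$c_{jp}\le L_j+2\ell(p)\le3L_j .$$

Paths of different groups are disjoint, so their opening costs sum to at most $F^{\rm OPT}$.

The total $\rho^*_0$-demand $\bar m$ of a group lies between $1/u$ and $\sum_jd_j$. Hence Step 3 considers some $m$ with $m\le\bar m\le(1+\varepsilon)m$. The candidate $p'$ for this $m$ and the first facility of $p$ satisfies

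$$13f(p')+\tfrac73\bar m\ell(p')\le(1+\varepsilon)\big(13f(p)+\tfrac73\bar m\ell(p)\big).$$

Assign each group to its candidate. This gives a feasible solution REF of $S$ with

$$
\begin{aligned}
13F^{\rm REF}+\tfrac73C^{\rm REF}
&\le(1+\varepsilon)\Big(13F^{\rm OPT}+\tfrac73\big(K+3C(\rho^*)\big)\Big)\\
&\le(1+\varepsilon)\big(13F^{\rm OPT}+7C^{\rm OPT}+7\Lambda\big).
\end{aligned}
$$

Lemma 2.2 completes the proof. □

**Lemma 3.4** *The flow problem in Step 5 is feasible, and*

$$R\le C^{\rm LS}+C(x)+\Lambda+5f(x).$$

*Proof* In Step 4, no unit pays more to reach its root than it pays in LS. Therefore

$$\|h+\alpha-d\|\le C^{\rm LS}. \tag{5}$$

Let $z$ and $r$ be as in Lemma 2.1. Assign each unit of $r$ to the lane of the first marked facility on its path. Let $\gamma$ be the vector of assigned amounts, placed at the first facilities of the lanes. By Lemma 2.1(b), $\gamma\le\frac15A_1$. A unit can follow its own path to the marked facility and then go back along the lane, so

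$$\|r_0-\gamma\|\le C(r)+\tfrac15\Lambda. \tag{6}$$

Define

$$\sigma_0=h+\alpha-\gamma-\tfrac45A_1,\qquad \sigma_t=z_t-\tfrac45A_t\quad(t\ge1).$$

Because $d=z_0+r_0$, these vectors have equal sums, and

$$\sigma_0-\sigma_1=(h+\alpha-d)+(r_0-\gamma)+(z_0-z_1).$$

By (4)–(6),

$$L(\sigma)\le C^{\rm LS}+C(r)+\tfrac15\Lambda+C(z)+\tfrac45\Lambda=C^{\rm LS}+C(x)+\Lambda .$$

Since $\gamma\le\frac15A_1$, Lemma 3.2 applies with $a=h$ and $b=A_1-\alpha$. On a lane we have $\sigma(i)=z(i)-4/5\le0$. Elsewhere we have $\sigma(i)=z(i)\le\min\{x(i),4/5\}$. The resulting shipments and routing are thus feasible in Step 5, and the routing has linearized opening cost at most $f(x)$. □

*Proof of Theorem 3.1* We describe a feasible way to serve the demand with the facilities opened in Step 7.

Demand that LS assigns to a lane uses that lane. The demand $h(v)$ that Step 4 gathers at a root $v$ is divided into three parts:

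- $h(v)-\rho_0(v)$ units use the lanes to which Step 5 ships them;
- $\bar\rho_0(v)$ units use the paths of $\bar\rho$;
- the remaining amount, which is less than $1/5$, keeps its paths in the forest of $X$.

Units of the first two parts go straight from their clients to the start of their new paths. They use no capacity on their old paths. By the triangle inequality, this costs no more than going by way of $v$.

Each lane carries at most 1, and neither $X$ nor $\bar\rho$ meets a lane. Any other facility carries at most $4/5$ from $\bar\rho$. It lies in at most one tree of the forest, so it carries less than $1/5$ from the third part. Hence all capacities are respected.

Travel along the lanes costs at most $\Lambda$. The connection cost is therefore at most

$$C^{\rm LS}+(\text{cost of the direct shipments in Step 5})+C(\bar\rho)+\Lambda .$$

Every facility used by $\bar\rho$ has load at least $1/5$, so the opening cost is at most $f(\mathcal A)+F^{\rm LS}+5f(\bar\rho)$. Reducing the weights of $\rho$ gives a feasible routing for Step 6, so

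$$C(\bar\rho)+5f(\bar\rho)\le C(\rho)+5f(\rho).$$

Applying Lemmas 3.4, 3.3 and 2.1(c) in turn, we obtain

$$
\begin{aligned}
F^{\rm ALG}+C^{\rm ALG}
&\le F^{\rm LS}+C^{\rm LS}+f(\mathcal A)+\Lambda+R\\
&\le F^{\rm LS}+2C^{\rm LS}+f(\mathcal A)+2\Lambda+5f(x)+C(x)\\
&\le(1+\varepsilon)^2\big(13F^{\rm OPT}+7C^{\rm OPT}+f(\mathcal A)+9\Lambda+5f(x)+C(x)\big)\\
&\le(1+\varepsilon)^2\Big(13F^{\rm OPT}+7C^{\rm OPT}+\tfrac{25}4f(x)+\tfrac{49}4C(x)\Big).
\end{aligned}
$$

The routing $x^*$ is feasible in Step 1, and $f(x^*)\le F^{\rm OPT}$. Hence $25f(x)+49C(x)\le25F^{\rm OPT}+49C^{\rm OPT}$, and

$$F^{\rm ALG}+C^{\rm ALG}\le(1.01)^2\cdot\tfrac{77}4\,\big(F^{\rm OPT}+C^{\rm OPT}\big)\le20\,\big(F^{\rm OPT}+C^{\rm OPT}\big).$$

The number of values $m$ in Step 3 is logarithmic in the original total demand, and each candidate is found by a shortest path computation. Apart from shortest paths and one call to Lemma 2.2, the algorithm solves a constant number of flow problems. □

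We now combine Theorem 3.1 with the idea of Du et al. (2010) of solving parts of the instance separately and joining them by transportation problems.

Split the levels into consecutive blocks that start at $1=t_1<\dots<t_q$, and put $t_{q+1}=k+1$. Suppose that positive numbers $\theta_1,\dots,\theta_q$ satisfy

$$\theta_b\le\lambda_t\quad(t_b\le t<t_{b+1}),\qquad \lambda_{t_b}\le2\theta_b,\qquad \lambda_{t_{b+1}}\le\theta_b\quad(b<q). \tag{7}$$

Let $M_b$ be the instance with the original clients and the levels of block $b$, with its first rate replaced by $\theta_b$. This is then its smallest rate.

Suppose that each $M_b$ is solved within a factor 20, and let $\mu_t$ be the resulting load vectors. Joining block $b-1$ to block $b$ costs

$$\lambda_{t_b}\|\mu_{t_b}-\mu_{t_b-1}\|\le2\theta_b\|\mu_{t_b}-d\|+\theta_{b-1}\|d-\mu_{t_b-1}\| .$$

The first term is at most twice the cost of the client edges in the solution of $M_b$. The second is at most the connection cost of the solution of $M_{b-1}$. Restoring the rate $\lambda_1$ at most doubles the cost of the client edges in block 1. So the joined solution costs at most three times the total cost of the block solutions.

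Let $x^*$ be an optimal routing of the whole instance, and put $W_t=\|x_t^*-x_{t-1}^*\|$. Restricting OPT to each block bounds the optimum of $M_b$. It follows that the joined solution costs at most

$$60\Big(F^{\rm OPT}+\sum_{b=1}^q\Big(\theta_b\sum_{t\le t_b}W_t+\sum_{t_b<t<t_{b+1}}\lambda_tW_t\Big)\Big). \tag{8}$$

**Corollary 3.5** *For equal capacities and arbitrary positive rates, there is a polynomial-time 120-approximation algorithm. The same holds if capacities are equal within each level and differ between levels $t-1$ and $t$ only when $\lambda_t\le\frac12\min_{s<t}\lambda_s$.*

*Proof* Let $t_{b+1}$ be the first level after $t_b$ with rate at most $\lambda_{t_b}/2$, and put $\theta_b=\lambda_{t_b}/2$. Then (7) holds. Each block has one capacity, so Theorem 3.1 applies to every $M_b$.

We have $\theta_{b+1}\le\theta_b/2$. Inside the outer parentheses of (8), the coefficient of $W_{t_b}$ is therefore at most $2\theta_b=\lambda_{t_b}$. For any other level $t$ of block $b$, the coefficient of $W_t$ is at most $\lambda_t+\theta_b\le2\lambda_t$. Finally, $\sum_t\lambda_tW_t\le C^{\rm OPT}$. □

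**Corollary 3.6** *In the standard model, suppose that the levels form $q$ consecutive blocks, each of which is a single level with arbitrary capacities or has one common capacity. Then there is a polynomial-time $60q$-approximation algorithm.*

*Proof* Take every $\theta_b=1$. Solve the single levels by the algorithm of Pál et al. (2001), and the other blocks by Theorem 3.1. Each summand over $b$ in (8) is at most $C^{\rm OPT}$. □

## 4 Discussions

With a common capacity, the number of levels does not enter the performance factor. One might expect nearly equal capacities to be only slightly harder. Lemma 3.2 shows that they already contain the general problem.

**Proposition 4.1** *Fix $\eta\in(0,1]$ and $\beta\ge1$, and consider the standard model with unit demands and $k$ part of the input. A polynomial-time $\beta$-approximation for instances with $\max_iu_i\le(1+\eta)\min_iu_i$ gives a polynomial-time $4\beta$-approximation for arbitrary capacities.*

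*Proof* Take an instance with $n$ clients and optimal value $Z$. We may assume $u_i\le n$ for all $i$. Corollary 3.6 gives a solution of value $\Gamma\in[Z,60kZ]$, and we may assume $\Gamma>0$. Put

$$\delta=\frac{\Gamma}{60k^2n},\qquad B=\lceil n/\eta\rceil,\qquad T=\lceil240\beta k^2n\rceil .$$

Add $\delta$ to the distance between any two distinct nodes of $V$, and regard these nodes as locations. Place $B$ new clients at each location in $F$. Replace each level $t$ by $T$ consecutive pairs of levels. Every new level has a facility of cost zero and capacity $B$ at each location in $F$. In each pair belonging to $t$, make two changes at every location $i\in F_t$:

- on the first level, raise the capacity to $B+u_i$;
- on the second level, add an extra facility of capacity $B$ and cost $f_i/T$.

All capacities lie in $[B,(1+\eta)B]$. The new clients can stay where they are while the old ones follow an optimal solution. Hence the new optimum is at most $Z+kn\delta\le2Z$, and the assumed algorithm finds a solution of cost at most $2\beta Z$. We may take its routing to be integral.

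On each new level, add up the loads by location and subtract $B$ at every location in $F$. Together with the original demand $d$, this gives a profile whose value $L$ is at most the connection cost of the solution. Apply Lemma 3.2, with each level a copy of $F$, to $a=d$ and $b=0$. We obtain an integral routing of the original clients with no greater connection cost.

On the first level of a pair belonging to $t$, this routing uses only locations $i\in F_t$, with loads at most $u_i$. On the second level it uses only locations whose extra facility is open.

Call a pair *still* if no client changes location between its two levels. Each other pair costs at least $\delta$, so there are at most $2\beta Z/\delta\le T/2$ of them. For each $t$, choose the still pair with the least opening cost, and open the original facilities corresponding to its open extra facilities. At least $T/2$ pairs of $t$ are still, so this costs at most twice the total opening cost of all pairs of $t$.

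Route each client through its locations in the chosen pairs. The original capacities are respected, and the connection cost does not rise, by the triangle inequality. The total cost is at most $4\beta Z$. □

For equal capacities we have not tried to find the best constant. The analysis loses a factor 3 in the path reduction and a factor 2 in gathering demand, and these losses multiply. It would be interesting to know how close one can get to the factor 3 known for uncapacitated instances.
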